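# Size-Independent Generalization Bounds for GroupSort Neural Networks with Sharp Dependence on the Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** GroupSort neural networks are a standard way to build prediction models with a certified Lipschitz constant. Tan and Wu bounded their empirical Rademacher complexity (ERC) in terms of the Frobenius norms of the weights. However, that bound covers only groups of size two, and it contains a factor $2^{d-1}$ in the depth $d$. We remove both restrictions. For $m$ samples, unit norm bounds and groups of size at most $k$, we first prove that the ERC is at most

$$\min\{k^{1/2}m^{-1/2},\ k^{1/8}m^{-3/8},\ m^{-1/4}\}$$

times a power of $\log m$, at every depth and width. We then prove that one hidden layer attains this rate up to a factor $\min(k,m)^{o(1)}$, so the exponents are optimal in all three regimes. Finally, we deduce a generalization error bound. For groups of size two, the factor $2^{d-1}$ improves to $O(\sqrt{\min(d,\log m)})$.

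**Keywords:** GroupSort; Lipschitz-Constrained Neural Networks; Rademacher Complexity; Generalization Error; Locally Decodable Codes

## 1. Introduction

Neural networks that serve as process models in predictive control should be insensitive to input perturbations and should not over-fit noisy data. Bounding the norms of the weights addresses both concerns. To keep such networks expressive, Anil et al. (2019) introduced the GroupSort activation, which splits a layer into groups of $k$ neurons and sorts each group. The extreme cases are MaxMin, where $k=2$, and FullSort, where the whole layer is sorted. The approximation power of norm-constrained networks is now well understood. For example, Goujon (2026) and Murari et al. (2026) proved universality for 1-Lipschitz maps under spectral norm constraints.

Less is known about their generalization error. Tan and Wu (2023, Theorem 6) considered MaxMin networks of depth $d$ with $\|W_l\|_F\le R_l$. On any $m$ inputs of norm at most $B$, they bounded the empirical Rademacher complexity (ERC) by

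$$2^{d-1}\,\frac{B\prod_{l=1}^dR_l}{\sqrt m}.\tag{1}$$

González-Sanz et al. (2026) gave covering number bounds for MaxMin networks, but these grow with the number of parameters. For ReLU networks, Golowich et al. (2018) reduced the exponential factor of Neyshabur et al. (2015) to $\sqrt d$, and they also obtained a depth-free bound with the slower rate $m^{-1/4}$. Sellke (2023) and Shamir (2026) derived further bounds under additional spectral norm constraints. However, these improvements concern element-wise activations. To our knowledge, the effect of the group size on norm-based bounds has not been determined, even for one hidden layer.

In this work, we show that the worst-case ERC of GroupSort networks, at every depth $d\ge2$, is governed by

$$\rho(k,m):=\min\Big\{\frac{k^{1/2}}{m^{1/2}},\ \frac{k^{1/8}}{m^{3/8}},\ \frac1{m^{1/4}}\Big\}.\tag{2}$$

The three terms are the smallest for $k\le m^{1/3}$, for $m^{1/3}\le k\le m$, and for $k\ge m$, respectively. Thus depth is almost free, while the group size has a polynomial cost that saturates at $k=m$.

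Section 2 introduces the class of networks and the tools we use. Section 3 reduces arbitrary depth to logarithmic depth. Section 4 proves the upper bound (Theorem 5), and Section 5 proves the lower bound (Theorem 10). Section 6 derives the generalization error bound and compares it with earlier results.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and spectral norms, and $t_+=\max(t,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The sample is $S=(x_1,\dots,x_m)$, and $\Lambda:=\log(3m)$.

An *array* is a list $y=(y_1,\dots,y_m)$ of vectors of a common dimension. Its norm is given by $\|y\|_S^2=\frac1m\sum_i\|y_i\|^2$. Matrices and activations act on each $y_i$ separately. The ERC of a class $\mathcal H$ of real-valued functions is

$$\mathcal R_S(\mathcal H)=\mathbb E\sup_{f\in\mathcal H}\frac1m\sum_{i=1}^m\epsilon_if(x_i),$$

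where the $\epsilon_i$ are independent uniform signs. For real $N\ge1$, the quantity $\sqrt N\rho(k,N)$ is at least 1 and is nondecreasing in $N$.

### 2.2. Class of Networks

Let $\operatorname{sort}(z)$ be the nonincreasing rearrangement of a vector $z$.

**Definition 1.** Let $k\in\{1,2,\dots,\infty\}$. A **GroupSort map of group size at most $k$** splits the coordinates into fixed groups of at most $k$ elements and sorts each group.

**Definition 2.** The class $\mathcal H_{d,k}$ consists of all real-valued functions

$$x\mapsto W_d\,\sigma_{d-1}(W_{d-1}\cdots\sigma_1(W_1x)),\qquad \|W_l\|_F\le R_l,$$

where each $\sigma_l$ is a GroupSort map of group size at most $k$. The widths and the groupings are arbitrary and may vary within the class.

The class in Eq. (1) is contained in $\mathcal H_{d,2}$ and likewise has no biases. FullSort networks of all widths belong to $\mathcal H_{d,\infty}$. We always assume $\|x_i\|\le B$. By positive homogeneity, **all proofs take $B=R_1=\dots=R_d=1$**.

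### 2.3. Standard Tools

Sorting is positively homogeneous and preserves the Euclidean norm. It is 1-Lipschitz in both the Euclidean norm and the maximum norm. For two probability laws on $\mathbb R$, the $L^1$ distance between the quantile functions equals the $L^1$ distance between the distribution functions. In particular, with $N_z(t):=\#\{j:z_j>t\}$,

$$\|\operatorname{sort}(z)-\operatorname{sort}(z')\|_1=\int|N_z(t)-N_{z'}(t)|\,dt.\tag{3}$$

We also use the following facts.

- **Maurey's sampling argument.** The average of $n$ independent copies of a random vector $Z$ in a Hilbert space has mean squared distance at most $\mathbb E\|Z\|^2/n$ from $\mathbb EZ$.
- **Massart's lemma** (Mohri et al., 2018). A finite set $F$ of scalar arrays of norm at most $a$ has ERC at most $a\sqrt{2\log|F|/m}$.
- **Contraction** (Ledoux and Talagrand, 1991, Eq. 4.20). If $G$ is convex and nondecreasing, and $\phi$ is 1-Lipschitz with $\phi(0)=0$, then
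$$\mathbb E\,G\Big(\sup_f\sum_i\epsilon_i\phi(f(x_i))\Big)\le\mathbb E\,G\Big(\sup_f\sum_i\epsilon_if(x_i)\Big).$$

## 3. Reduction to Logarithmic Depth

Golowich et al. (2018) shortened a deep network by finding one layer of nearly rank one, with an error that decays polynomially in the depth. The following lemma gives an exponentially small error, because the hidden features collapse onto two rays.

**Lemma 1.** *For integers $d>L\ge0$ and every $k$,*

$$\mathcal R_S(\mathcal H_{d,k})\le4\,\mathcal R_S(\mathcal H_{L+1,k})+4\cdot3^{-L/12}.$$

*Proof.* For vectors $a,b$, define the symmetric quantity

$$A(a,b)=\|a\|\operatorname{dist}(b,\mathbb R^{\ge0}a)=\big(\|a\|^2\|b\|^2-(a\cdot b)_+^2\big)^{1/2}.$$

The first expression shows that a positively homogeneous 1-Lipschitz map cannot increase $A$.

Let $P(a,b)\le A(a,b)$ be the area of the parallelogram spanned by $a$ and $b$. If $\|W\|_F\le1$, the two largest singular values of $W$ have product at most $1/2$. Hence $P(Wa,Wb)\le A(a,b)/2$. Among any three vectors, either one vanishes or two make an angle of at most $2\pi/3$. Some pair therefore satisfies $A\le(2/\sqrt3)P$. Applying this to $Wa,Wb,Wc$, we see that every layer multiplies

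$$A(a,b)\,A(a,c)\,A(b,c)$$

by a factor of at most $3^{-1/2}$.

Write a network as $\Phi\circ h$, where $h$ consists of the first $L$ layers and their activations. Put $\tau=3^{-L/12}$. For any three of the vectors $h(x_i)$, the product above is at most $\tau^6$.

It follows that all the $h(x_i)$ lie within $\tau$ of a union of two rays from the origin. Otherwise we could choose among them a vector $a$ with $\|a\|>\tau$, then $b$ farther than $\tau$ from the ray of $a$, and then $c$ farther than $\tau$ from both rays. All three factors would then exceed $\tau^2$.

Now let $a,b$ be unit vectors spanning the two rays, and put $\alpha=\Phi(a)$ and $\beta=\Phi(b)$. Define

$$u=\frac{(\alpha-\beta)(a-b)}{\|a-b\|^2},\qquad v=\frac{2(a\pm b)}{\|a\pm b\|^2},$$

where $u=0$ if $a=b$, and the sign is chosen so that $\|a\pm b\|^2\ge2$. Since $\Phi$ is 1-Lipschitz and $\Phi(0)=0$, we have $|\alpha|,|\beta|,\|u\|\le1$. Also $\|v\|\le\sqrt2$.

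The function $z\mapsto u\cdot z+\frac{\alpha+\beta}2|v\cdot z|$ agrees with $\Phi$ on both rays. It therefore differs from $\Phi$ by at most $(2+\sqrt2)\tau$ at every $h(x_i)$. On $S$, the network is thus within $4\tau$ of $f_1\pm\sqrt2|f_2|$ for some $f_1,f_2\in\mathcal H_{L+1,k}$. By contraction, applied to each sign, these functions have ERC at most $(1+2\sqrt2)\mathcal R_S(\mathcal H_{L+1,k})$. ∎

## 4. Empirical Rademacher Complexity Bound for Arbitrary Group Sizes

We first bound the covering numbers of a single sorted group. We then show that very large groups can be replaced by groups of size polynomial in $m$. Finally, we combine these results one layer at a time.

### 4.1. Covering a Single Group

The middle term of Eq. (2) comes from describing every row of a matrix coarsely and a few sampled rows finely.

**Lemma 2.** *Let $y$ be an array, $k\le(2m)^8$ and $1\le N\le m$. The matrices $W$ with at most $k$ rows and $\|W\|_F\le1$ can be partitioned into at most $\exp(CN\Lambda^3)$ classes with the following property. Two matrices $W,W'$ in the same class have the same number of rows, and*

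$$\|\operatorname{sort}(Wy)-\operatorname{sort}(W'y)\|_S\le C\sqrt\Lambda\,\rho(k,N)\,\|y\|_S.$$

*Proof.* By homogeneity, we may normalize each nonzero $y_i$ and replace the uniform average over $i$ by the probability weights $\pi_i=\|y_i\|^2/(m\|y\|_S^2)$. We therefore assume $\|y_i\|\le1$.

*Step 1: rounding one row.* We use the perceptron argument (cf. Zhang, 2002). Given $\|w\|\le1$ and $\eta\in(0,1]$, start from $\tilde w=0$. While $|(w-\tilde w)\cdot y_i|>\eta$ for some $i$, add $\pm\eta y_i$ to $\tilde w$, using the sign of that inner product. Each step lowers $\|w-\tilde w\|^2$ by at least $\eta^2$. The final vector $[w]_\eta$ therefore takes at most $(2m+1)^{1/\eta^2}\le e^{\Lambda/\eta^2}$ values. It satisfies $|(w-[w]_\eta)\cdot y_i|\le\eta$ for all $i$, and $[w]_1=0$.

*Step 2: matrices with $n\le k$ rows $w_j$, each of norm at most one.* Set

$$\eta_0=\min\{1,\sqrt{k/N}\},\qquad\eta_q=2^{-q}\eta_0,\qquad n_q=\lceil N\eta_q^2\rceil.$$

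Let $q_*$ be the largest integer with $\eta_{q_*}\ge N^{-1/2}$. Then $0\le q_*\le\Lambda$, and $n_q\le2N\eta_q^2$ for $q\le q_*$. Define

$$\chi_{q,j}(i,t)=\mathbf 1\{[w_j]_{\eta_q}\cdot y_i>t\},\qquad F_q=\frac1n\sum_{j=1}^n\chi_{q,j}.$$

The difference $\chi_{q,j}-\chi_{0,j}$ vanishes for $|t|>2$, and its squared norm in $L^2(\pi\otimes dt)$ is at most $2\eta_0$. By Maurey's argument, there are $n_q$ indices $j$ for which the average of these differences is within $\sqrt{2\eta_0/n_q}$ of $F_q-F_0$.

We record $[w_j]_{\eta_0}$ for every $j$. This gives at most $e^{\Lambda N}$ possibilities, and only one if $\eta_0=1$. For each $1\le q\le q_*$, we also record the pairs $([w_j]_{\eta_0},[w_j]_{\eta_q})$ of the $n_q$ chosen indices. This gives at most $e^{4\Lambda N}$ possibilities for each $q$. In total there are at most $\exp(CN\Lambda^2)$ records.

Suppose that $W$ and $W'$ have the same record. Then $F_0=F_0'$, and the Cauchy–Schwarz inequality gives

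$$\|F_q-F_q'\|_{L^1(\pi\otimes dt)}\le4\sqrt{2\eta_0/n_q}\le6\,\eta_q^{-1}\sqrt{\eta_0/N}.$$

Let $\Gamma=|\operatorname{sort}(Wy_i)_j-\operatorname{sort}(W'y_i)_j|$, where $i$ has law $\pi$ and $j$ is uniform. Rounding at scale $\eta_q$ moves each sorted entry by at most $\eta_q$. Hence $\Gamma\le2\eta_0$. Moreover, if $\Gamma>4\eta_q$, the corresponding sorted entries of the rounded matrices differ by more than $2\eta_q$. By Eq. (3) and Markov's inequality,

$$\mathbb P(\Gamma>4\eta_q)\le3\,\eta_q^{-2}\sqrt{\eta_0/N}.$$

Summing over the ranges $4\eta_q<\Gamma\le8\eta_q$, we obtain

$$\mathbb E\Gamma^2\le16\eta_{q_*}^2+192\,q_*\sqrt{\eta_0/N}\le C\Lambda\sqrt{\eta_0/N}.$$

Together with $\Gamma^2\le4\eta_0^2$, this yields

$$\mathbb E\Gamma^2\le C\Lambda\min\{k/N,\ k^{1/4}N^{-3/4},\ N^{-1/2}\}=C\Lambda\rho(k,N)^2.\tag{4}$$

*Step 3: matrices with $\|W\|_F\le1$.* Assign to each row $w$ the largest $b\in\{0,\dots,\lceil\log_4k\rceil\}$ with $\|w\|\le2^{-b}$. Then $4^{-b}\le4\|w\|^2+1/k$. If $k_b$ rows receive the value $b$, it follows that $\sum_bk_b4^{-b}\le5$.

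For each $b$, record $k_b$ and apply Step 2 to these rows multiplied by $2^b$. Since $\log k\le C\Lambda$, there are at most $\exp(CN\Lambda^3)$ combined records. The vector $\operatorname{sort}(Wy_i)$ is obtained by concatenating the sorted pieces and sorting again, which is a 1-Lipschitz operation. By Eq. (4), the total squared error is at most $\sum_bk_b4^{-b}\,C\Lambda\rho(k,N)^2$, as required. ∎

### 4.2. Splitting Very Large Groups

The next lemma allows us to drop the condition $k\le(2m)^8$. It uses the fact that the $j$-th sorted entry depends mainly on rows whose rank by norm is not too far from $j$.

**Lemma 3.** *Let $K\ge2$ be an integer, $W$ a matrix and $\sigma$ a GroupSort map. There exist a GroupSort map $\sigma'$ of group size at most $K^8$, a matrix $E$ with $\|E\|_2\le2$, and a random matrix $W'$ such that, for every vector $x$,*

$$\mathbb E\|W'x\|^2\le3\|Wx\|^2,\qquad\mathbb E\|\sigma(Wx)-E\sigma'(W'x)\|^2\le\frac CK\|W\|_F^2\|x\|^2.$$

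*Proof.* The groups can be treated separately, with $E$ block diagonal. We therefore assume $\sigma=\operatorname{sort}$ and $\|W\|_F=\|x\|=1$. Order the rows $w_1,\dots,w_n$ by nonincreasing norm, and set $w_l=0$ for $l>n$.

Let $I_b=\{K^b,\dots,K^{b+1}-1\}$ for $b\ge0$, and $I_{-1}=\emptyset$. For each $b\ge0$ with $K^b\le n$, let $W^{(b)}$ consist of the rows indexed by $I_{b-1}\cup I_b\cup I_{b+1}$, padded with zero rows to a total of $n_b=2K^{b+2}$ rows.

Let $s_j(x)$ be the $j$-th largest of the numbers $(w_l\cdot x)_+$. For $j\in I_b$, let $t_j$ be the $j$-th largest entry of $W^{(b)}x$. Because of the padding, $0\le t_j\le s_j$.

Consider the rows with $w_l\cdot x>t_j+\|w_{Kj}\|$. At most $j-1$ of them occur in $W^{(b)}$, at most $\lfloor j/K\rfloor$ come before $I_{b-1}$, and none comes after $I_{b+1}$. With $j'=j+\lfloor j/K\rfloor$, we conclude that

$$0\le s_j-t_j\le(s_j-s_{j'})+\|w_{Kj}\|.$$

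The map $j\mapsto j'$ is injective and omits exactly the integers $i(K+1)-1$ with $i\ge1$. By monotonicity,

$$\sum_j(s_j-s_{j'})^2\le\sum_j(s_j^2-s_{j'}^2)\le\sum_is_{iK}^2\le\frac1K,\qquad\sum_j\|w_{Kj}\|^2\le\frac1K.$$

The same estimates hold for $-x$, and $\operatorname{sort}(Wx)_j=s_j(x)-s_{n+1-j}(-x)$. Hence $\operatorname{sort}(Wx)$ is within $4/\sqrt K$ of $E_0\big(\operatorname{sort}(W^{(b)}x)\big)_b$. Here $E_0$ is a sum of two fixed matrices, each selecting distinct coordinates, so $\|E_0\|_2\le2$.

Next, form $W'^{(b)}$ by drawing $K^8$ rows of $W^{(b)}$ independently and uniformly, and multiplying them by $\sqrt{n_b/K^8}$. Let $W'$ stack these matrices, with one group for each $b$. Every row of $W$ occurs in at most three of the $W^{(b)}$, which proves the first claim.

Let $\iota_p:\mathbb R^p\to L^2(0,1)$ be the isometry that sends $z$ to the step function with value $\sqrt p\,z_j$ on $((j-1)/p,j/p]$. Let $r_b$ be the largest row norm of $W^{(b)}$. The images of $\operatorname{sort}(W^{(b)}x)$ and $\operatorname{sort}(W'^{(b)}x)$ are $\sqrt{n_b}\,g$ and $\sqrt{n_b}\,g'$. Here $g$ is the decreasing quantile function of a law on $[-r_b,r_b]$, and $g'$ is that of its empirical law from $K^8$ draws. At each point, the two distribution functions differ by at most $K^{-4}/2$ in expectation. Therefore

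$$\mathbb E\|g-g'\|_{L^2}^2\le2r_b\,\mathbb E\|g-g'\|_{L^1}\le2r_b^2K^{-4}.$$

The contraction $E_b=\iota_{n_b}^*\iota_{K^8}$ thus recovers $\operatorname{sort}(W^{(b)}x)$ from $\operatorname{sort}(W'^{(b)}x)$ with mean squared error at most $2n_br_b^2K^{-4}$.

Finally, $r_0,r_1\le1$, and $K^{b-1}r_b^2\le2\sum_{K^{b-2}<l\le K^{b-1}}\|w_l\|^2$ for $b\ge2$. Hence $\sum_bn_br_b^2\le CK^3$. The second claim follows by letting $E$ first apply these contractions blockwise and then the selection matrix above. ∎

### 4.3. Peeling Off One Layer

For an array $y$, let $\mathcal Z(y)=\{Wy:\|W\|_F\le1\}$, where $W$ may have any number of rows. We show that one layer maps $\mathcal Z(y)$ close to finitely many sets of the same form, and that the bound on $\|y\|_S$ does not grow.

Layer-wise covers were used by Bartlett et al. (2017), and Shamir (2026) samples neurons according to the next weight matrix. Sampling at several scales comes from entropy bounds for convex hulls (Carl et al., 1999).

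Put $k'=\min\{k,(2m)^8\}$, so that $\rho(k',m)=\rho(k,m)$. For a large absolute constant $C_0$, let

$$\kappa=C_0\sqrt{\Lambda m}\,\rho(k,m)\ge1.$$

Suppose that $\|y\|_S\le42$ and $N=\kappa^24^j\le m$. Since $\sqrt N\rho(k',N)\le\sqrt m\rho(k,m)$, Lemma 2 gives, for matrices with at most $k'$ rows,

$$\text{at most }\exp(C\Lambda^3\kappa^24^j)\text{ classes, each with error at most }2^{-j}.\tag{5}$$

**Lemma 4.** *There is an absolute constant $C_1\ge1$ such that the following holds. Let $\|y\|_S\le42$, and let $J\ge1$ be an integer with $\kappa^24^J\le m$. There is a set $\mathcal Y(y)$ of at most $\exp(C\Lambda^4\kappa^24^J)$ arrays, each of norm at most $42$, with this property. If $z\in\mathcal Z(y)$, $\|z\|_S\le2$, $\|U\|_F\le1$, and $\sigma$ has group size at most $k$, then $U\sigma(z)$ is within $C_1\sqrt\Lambda\,2^{-J}$ of an element of $\mathcal Z(y')$ for some $y'\in\mathcal Y(y)$.*

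*Proof.* Write $z=Wy$ with $\|W\|_F\le1$. If $k>k'$, apply Lemma 3 with $K=2m$. Its first inequality gives $\mathbb E(\|W'\|_F^2+\|W'y\|_S^2)\le15$. By Markov's inequality, some realization makes this quantity at most 45 and has error at most $Cm^{-1/2}\le C2^{-J}$. We then replace $(U,\sigma,W)$ by $(UE,\sigma',W')$. In all cases, it suffices to approximate $U\sigma(Wy)$ when the groups have size at most $k'$ and

$$\|U\|_F\le2,\qquad\|W\|_F^2+\|Wy\|_S^2\le45.$$

Call an array $a$ an *atom* if $\|a\|_S\le1$ and $a=\operatorname{sort}(\hat Wy)$ for some $\hat W$ with at most $k'$ rows and $\|\hat W\|_F\le1$. By Eq. (5), we can fix approximations $a^{[0]}=0,a^{[1]},\dots,a^{[J]}$ of every atom such that $\|a-a^{[j]}\|_S\le2^{-j}$ and the increments $\Delta_j(a)=a^{[j]}-a^{[j-1]}$ take at most $\exp(C\Lambda^3\kappa^24^j)$ values. Note that $\|\Delta_j(a)\|_S\le3\cdot2^{-j}$.

For each group $g$, let $W_g$ be its rows of $W$ and $U_g$ its columns of $U$. Put $\beta_g^2=\|W_g\|_F^2+\|W_gy\|_S^2$. Then

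$$P:=\sum_g\beta_g\|U_g\|_F\le2\sqrt{45}<14.$$

Choose $g$ with probability $\beta_g\|U_g\|_F/P$, and set $V=PU_g/\|U_g\|_F$ and $a=\operatorname{sort}(W_gy)/\beta_g$. If $P=0$, set $V=0$ and $a=0$. Then $a$ is an atom, $\|V\|_F\le14$, and $\mathbb E[Va]=U\sigma(Wy)$.

Let $n_j=4^{J-j}$, take independent copies $(V_{jq},a_{jq})$ of $(V,a)$, and define

$$z'=\sum_{j=1}^J\frac1{n_j}\sum_{q=1}^{n_j}V_{jq}\Delta_j(a_{jq}).$$

Its mean is $\mathbb E[Va^{[J]}]$, which is within $14\cdot2^{-J}$ of $U\sigma(Wy)$. Its variance is at most $\sum_j42^2\,4^{-j}/n_j=42^2J4^{-J}$. Since $J\le\Lambda$, some realization has error at most $C\sqrt\Lambda\,2^{-J}$.

For this realization, $z'=W''y'$, where $y'$ and $W''$ consist of the blocks

$$14\cdot2^{j/2}n_j^{-1/2}\Delta_j(a_{jq})\qquad\text{and}\qquad\tfrac1{14}\,2^{-j/2}n_j^{-1/2}V_{jq},$$

respectively. We have $\|y'\|_S^2\le42^2\sum_j2^{-j}\le42^2$ and $\|W''\|_F^2\le\sum_j2^{-j}\le1$. The array $y'$ depends only on the increments. The logarithm of the number of its possible values is therefore at most $\sum_jn_jC\Lambda^3\kappa^24^j\le C\Lambda^4\kappa^24^J$. ∎

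### 4.4. The Main Bound

**Theorem 5.** *There is an absolute constant $C$ such that, for every depth $d\ge1$, every $k\in\{1,2,\dots,\infty\}$ and every sample of $m$ points of norm at most $B$,*

$$\mathcal R_S(\mathcal H_{d,k})\le C\log^{11/2}(3m)\,\min\Big\{\frac{k^{1/2}}{m^{1/2}},\ \frac{k^{1/8}}{m^{3/8}},\ \frac1{m^{1/4}}\Big\}\,B\prod_{l=1}^dR_l.$$

*Proof.* Let $e_J=C_1d\sqrt\Lambda\,2^{-J}$. We claim that, for every $J\ge1$ with $\kappa^24^J\le m$, the class has a cover of radius $e_J$ in $\|\cdot\|_S$ with at most $\exp(Cd\Lambda^4\kappa^24^J)$ elements. If $e_J\ge1$, the zero function suffices, so assume $e_J<1$.

Let $z_1,\dots,z_d$ be the pre-activation arrays of a network. Each has norm at most one. Start from $y^{(1)}=(x_1,\dots,x_m)$ and $\tilde z_1=z_1$. Suppose that $\tilde z_l\in\mathcal Z(y^{(l)})$ and $\|\tilde z_l-z_l\|_S\le(l-1)e_J/d$. Then $\|\tilde z_l\|_S\le2$. Lemma 4 provides $y^{(l+1)}\in\mathcal Y(y^{(l)})$ and $\tilde z_{l+1}\in\mathcal Z(y^{(l+1)})$ within $e_J/d$ of $W_{l+1}\sigma_l(\tilde z_l)$. Hence $\tilde z_{l+1}$ is within $le_J/d$ of $z_{l+1}$.

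There are at most $\exp(Cd\Lambda^4\kappa^24^J)$ possibilities for $y^{(d)}$. For each of them, Eq. (5) with one row covers the possible scalar arrays $\tilde z_d$ to within $2^{-J}$. This proves the claim.

Let $J_*$ be the largest $J\ge1$ with $\kappa^24^J\le m$, or $J_*=0$ if there is none. In both cases, $J_*\le\Lambda$ and $2^{-J_*}\le2\kappa/\sqrt m$. For a network $f$, let $f_J$ be its approximation in the $J$-th cover, and let $f_0=0$. Then $\|f_J-f_{J-1}\|_S\le3e_J$. Applying Massart's lemma to these differences gives

$$\mathcal R_S(\mathcal H_{d,k})\le e_{J_*}+C\sum_{J=1}^{J_*}e_J\sqrt{\frac{d\Lambda^4\kappa^24^J}m}\le Cd^{3/2}\Lambda^4\rho(k,m).\tag{6}$$

Set $L=\lceil6\log_3m\rceil$. If $d\le L+1$, Eq. (6) proves the theorem. Otherwise, apply Lemma 1, use Eq. (6) at depth $L+1$, and note that $3^{-L/12}\le m^{-1/2}\le\rho(k,m)$. ∎

For groups of size two, the logarithmic factor can be made smaller. The resulting bound is, up to an absolute constant, never worse than Eq. (1).

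**Theorem 6.** *For every $d$ and every sample of $m$ points of norm at most $B$,*

$$\mathcal R_S(\mathcal H_{d,2})\le C\sqrt{\frac{\min\{d,\log(3m)\}}m}\;B\prod_{l=1}^dR_l.$$

*Proof.* Consider a pair in the last hidden layer, with rows $w_1,w_2$, outgoing weights $v_1,v_2$ and input $h$. Its contribution to the output is

$$\frac{v_1+v_2}{\sqrt2}\Big(\frac{w_1+w_2}{\sqrt2}\cdot h\Big)+\frac{v_1-v_2}{\sqrt2}\Big|\frac{w_1-w_2}{\sqrt2}\cdot h\Big|.$$

These changes of variables preserve sums of squares. By the Cauchy–Schwarz inequality, $\mathcal H_{d,2}$ lies in the convex hull of $\{f,|f|,-|f|:f\in\mathcal H_{d-1,2}\}$.

We now use the exponential moment method of Golowich et al. (2018). Let $Z_d=\sup_{f\in\mathcal H_{d,2}}\sum_i\epsilon_if(x_i)$. Contraction gives $\mathbb Ee^{\lambda Z_d}\le3\,\mathbb Ee^{\lambda Z_{d-1}}$ for $\lambda>0$. The variable $Z_1=\|\sum_i\epsilon_ix_i\|$ has mean at most $\sqrt m$ and changes by at most 2 when one sign changes. Hence $\mathbb Ee^{\lambda Z_1}\le\exp(\lambda\sqrt m+\lambda^2m/2)$. Jensen's inequality and optimization over $\lambda$ give

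$$\mathcal R_S(\mathcal H_{d,2})\le\big(1+\sqrt{2(d-1)\log3}\big)/\sqrt m.$$

Lemma 1 with $L=\lceil6\log_3m\rceil$ handles the depths $d>L+1$. ∎

## 5. Sharpness of the Bound

We now construct networks with one hidden layer that attain the rate $\rho(k,m)$. The starting point is an identity for vectors $z$ with nonnegative entries. If $V(0)=0$ and $v_j=V(j)-V(j-1)$, then

$$v\cdot\operatorname{sort}(z)=\sum_jv_j\int_0^\infty\mathbf 1\{N_z(\tau)\ge j\}\,d\tau=\int_0^\infty V(N_z(\tau))\,d\tau.\tag{7}$$

A sorted group can therefore apply a nonlinear function to many threshold counts and add the results. We will arrange for each of these counts to reveal the label of the input.

### 5.1. Two Encodings

The first encoding is the classical decoding of Reed–Muller codes along lines. A general connection between locally decodable codes and Gaussian width was developed by Briët et al. (2017).

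Let $Q$ be a prime and $s\ge1$. Let $G=\{0,\dots,\lfloor(Q-1)/s\rfloor\}^s\subset\mathbb F_Q^s$, so that $|G|\ge(Q/s)^s$.

**Lemma 7.** *For every $b:G\to\{0,1\}$, there is a function $c:\mathbb F_Q\times\mathbb F_Q^s\to\{0,\dots,Q-1\}$ such that*

$$\sum_{t\in\mathbb F_Q}c(t,u+tp)\equiv b(p)\pmod Q\qquad\text{for all }p\in G,\ u\in\mathbb F_Q^s.$$

*Proof.* Interpolate $-b$ on the grid $G$ by a polynomial of total degree at most $Q-1$. Let $c$ be its homogenization to degree $Q-1$, so that $c(1,p)=-b(p)$. The polynomial $t\mapsto c(t,u+tp)$ has degree at most $Q-1$, and its coefficient of $t^{Q-1}$ is $c(1,p)$. The claim follows because $\sum_tt^e$ equals $0$ in $\mathbb F_Q$ for $0\le e<Q-1$ and equals $-1$ for $e=Q-1$. ∎

The second encoding stores $D$ symbols in the threshold counts of slightly more than $D$ neurons. For an odd integer $r\ge1$, put

$$D=2^r,\qquad n=64r^3Q^4D,\qquad\Delta=32r^2Q^3\sqrt D.$$

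Fix distinct vectors $\xi_1,\dots,\xi_D\in\{0,1\}^{2r}$, each with exactly $r$ ones.

**Lemma 8.** *For all $c_1,\dots,c_D\in\{0,\dots,Q-1\}$, there are $\omega_1,\dots,\omega_n\in\{\pm1\}^{2r}$ such that*

$$\Big|\#\{j:\omega_j\cdot\xi_\mu>0\}-\frac n2-\Delta c_\mu\Big|\le\frac\Delta{4Q}\qquad\text{for }\mu=1,\dots,D.$$

*Proof.* Let $\omega$ be uniform on $\{\pm1\}^{2r}$, and let $\chi_\mu(\omega)$ be the product of its coordinates on the support of $\xi_\mu$. For $\nu\ne\mu$, we have $\mathbb E[\chi_\nu\operatorname{sign}(\omega\cdot\xi_\mu)]=0$, since $\chi_\nu$ involves a coordinate outside that support. For $\nu=\mu$, the expectation is a number $\theta$ that does not depend on $\mu$. Conditioning on $r-1$ of the coordinates shows that $|\theta|$ is the probability that $r-1$ uniform signs sum to zero. Hence $|\theta|\ge1/r$.

The function $g=\theta^{-1}\sum_\mu c_\mu\chi_\mu$ is odd. By orthonormality, $\mathbb E|g|\le H:=rQ\sqrt D$. Consider the law whose density with respect to the uniform law is

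$$1+\frac{g+|g|-\mathbb E|g|}H.$$

Since $|g|$ is even, $\operatorname{sign}(\omega\cdot\xi_\mu)$ has mean $c_\mu/H$ under this law. For $n$ independent draws, the count in the lemma has mean $n/2+nc_\mu/(2H)=n/2+\Delta c_\mu$. By Hoeffding's inequality, it deviates by more than $\Delta/(4Q)$ with probability at most $2e^{-2r}$. Since $2De^{-2r}<1$, some outcome works for every $\mu$. ∎

### 5.2. The Lower Bound

**Lemma 9.** *Let $T=Q^s$, and suppose that $k\ge3QnT$. There exist $m_0\ge DT^3/s^s$ unit vectors and a number*

$$\gamma\ge\frac c{r^2sQ^{5/2}D^{1/4}T}$$

*such that every function from these vectors to $\{0,\gamma\}$ is realized in $\mathcal H_{2,k}$ with $R_1=R_2=1$.*

*Proof.* We construct the network first and normalize it at the end. For $1\le a\le T^2$, $1\le\mu\le D$ and $p\in G$, take the input

$$x_{a,\mu,p}=(1,\ e_{p_1},\dots,e_{p_s},\ e_a\otimes\xi_\mu),$$

where the $e$'s are standard basis vectors. There are $T^2D|G|\ge DT^3/s^s$ inputs, each of squared norm $1+s+r$.

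Let labels $b_{a,\mu}(p)\in\{0,1\}$ be given. For each $(a,\mu)$, Lemma 7 encodes $b_{a,\mu}$ as a function $c_{a,\mu}(t,u)$. For each $(a,t,u)$, Lemma 8 encodes the symbols $(c_{a,\mu}(t,u))_\mu$ as vectors $\omega_{a,t,u,1},\dots,\omega_{a,t,u,n}$.

*The hidden layer.* Write $[\cdot]$ for the representative in $\{0,\dots,Q-1\}$. Let $\ell(u)=1+\sum_{l=1}^sQ^{l-1}[u_l]$, which is a bijection from $\mathbb F_Q^s$ to $\{1,\dots,T\}$. For each $(t,u)\in\mathbb F_Q\times\mathbb F_Q^s$, we use a block of $3n$ neurons whose pre-activations at $x_{a,\mu,p}$ are

$$4r\,\ell(u-tp)+o.$$

The offset $o$ equals $\omega_{a,t,u,j}\cdot\xi_\mu$ for neuron $j\le n$. It equals $+1$ for $n$ further neurons and $-1$ for the remaining $n$.

These pre-activations are linear in the input, with the following weights:

- On the first coordinate, the weight is $4r$, or $4r\pm1$ for the constant offsets.
- On coordinate $\pi\in\mathbb F_Q$ of the part $e_{p_l}$, the weight is $4rQ^{l-1}[u_l-t\pi]$.
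- On the last part, the weight is $\sum_ae_a\otimes\omega_{a,t,u,j}$, or zero for the constant offsets.

Each row has squared norm at most $Cr^2sQT^2$. All $3QnT$ neurons form a single group.

*The threshold counts.* Fix an input $x_{a,\mu,p}$, and let $z$ be its vector of pre-activations. Every offset is odd and at most $r$ in absolute value. The entries of $z$ are therefore positive and form $T$ disjoint clusters of $3Qn$ entries each. The cluster centered at $4r\ell(u)$ consists of the blocks $(t,u+tp)$ with $t\in\mathbb F_Q$.

If $|\tau-4r\ell(u)|<1$, Lemmas 7 and 8 show that the remainder of $N_z(\tau)$ modulo $3Qn$ is

$$\tfrac32Qn+\Delta(e+\vartheta),\qquad|\vartheta|\le\tfrac14,$$

where $e$ is an integer with $0\le e\le Q(Q-1)$ and $e\equiv b_{a,\mu}(p)\pmod Q$. For almost every $\tau>0$ outside these $T$ intervals, the neurons with constant offsets force the remainder to lie outside $(Qn,2Qn)$.

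*The output layer.* Let $A=\{1,1+Q,\dots,1+(Q-1)Q\}$ and

$$\psi(t)=\min\big\{1,\ (\tfrac32-2\operatorname{dist}(t,A))_+\big\}.$$

This function is 2-Lipschitz and vanishes outside $(0,Q^2)$. It satisfies $\psi(e+\vartheta)=b_{a,\mu}(p)$.

Define $V(N)=\psi\big((N-\frac32Qn)/\Delta\big)$ for $0\le N\le3Qn$, and extend $V$ periodically. Since $\Delta Q^2<Qn/2$, the function $V$ vanishes at all remainders outside $(Qn,2Qn)$. By Eq. (7), the weights $v_j=V(j)-V(j-1)$ give

$$v\cdot\operatorname{sort}(z)=2T\,b_{a,\mu}(p).$$

In each of the $T$ periods, at most $2\Delta Q^2$ of these weights are nonzero, and $|v_j|\le2/\Delta$. Hence $\|v\|^2\le8TQ^2/\Delta$.

*Normalization.* Since $n/\Delta=2rQ\sqrt D$, every labeling satisfies

$$\|x\|^2\|v\|^2\|W\|_F^2\le C\,rs\cdot\frac{TQ^2}\Delta\cdot QnT\cdot r^2sQT^2\le Cr^4s^2Q^5T^4\sqrt D.$$

None of the three norms depends on the labels. Dividing by them gives the stated value of $\gamma$. ∎

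**Theorem 10.** *Let $d\ge2$, $m\ge1$, $k\in\{1,2,\dots,\infty\}$ and $K=\max\{16,\min(k,m)\}$. There is a sample $S$ of $m$ points of norm at most $B$, in some Euclidean space, such that*

$$\mathcal R_S(\mathcal H_{d,k})\ge c\,e^{-C\sqrt{\log K\log\log K}}\,\rho(k,m)\,B\prod_{l=1}^dR_l.$$

*Proof.* The normalized class grows with $d$ and $k$, and $\rho(k,m)=\rho(m,m)$ for $k\ge m$. We may therefore assume $d=2$ and $k\le m$. Linear functions on orthonormal inputs have ERC $m^{-1/2}\ge k^{-1/2}\rho(k,m)$. This settles all $k$ below any fixed constant, so we assume that $k$ is large.

Let $\Theta=\exp\sqrt{\log k\log\log k}$, and choose a prime $Q\in[\Theta,2\Theta]$. Put $T_*=\min\{k,\sqrt{m/k}\}\ge1$. Let $s\ge1$ be the largest integer with $T=Q^s\le\max\{Q,T_*/Q^8\}$. Let $r$ be the largest odd integer with $D=2^r\le k/(Q^6T)$.

For large $k$, we have $k/(Q^6T)\ge\min\{k/Q^7,Q^2\}\ge2$, so $r\ge1$. Also $192r^3\le Q$, because $r\le\log_2k$. Hence $3QnT=192r^3Q^5DT\le k$, and Lemma 9 applies.

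Write $X\gtrsim Y$ if $X\ge\Theta^{-C}Y$, and $X\approx Y$ if this holds in both directions. Then $T\approx T_*$ and $DT\approx k$. Since $s\le\sqrt{\log k/\log\log k}$, we also have $s^s\le\Theta$. As $kT_*^2\le m$, Lemma 9 gives

$$m_1:=\min(m_0,m)\gtrsim kT_*^2,\qquad\gamma\gtrsim k^{-1/4}T_*^{-3/4}.$$

Form $S$ by repeating $m_1$ of the points $q=\lfloor m/m_1\rfloor\ge m/(2m_1)$ times each, and fill the remaining places with zeros. Assign the value $\gamma$ to a point exactly when its $q$ signs have a positive sum. Since $\mathbb E(\epsilon_1+\dots+\epsilon_q)_+\ge c\sqrt q$, we obtain

$$\mathcal R_S(\mathcal H_{2,k})\ge c\,\gamma\sqrt{\frac{m_1}m}\gtrsim\frac{(kT_*)^{1/4}}{\sqrt m}=\rho(k,m).\qquad∎$$

**Remark 1.** For finite $k$, Theorem 10 also holds if every group must have size exactly $k$. The pre-activations in Lemma 9 are positive, so added zero rows are sorted last and can be ignored. Further layers can carry a scalar $t$ as the vector $(t,\dots,t)/\sqrt k$, using matrices of Frobenius norm one.

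## 6. Generalization Error of GroupSort Neural Networks

### 6.1. Generalization Error Bound

Let $\mathcal H$ be the class of maps into $\mathbb R^{d_y}$ whose components lie in $\mathcal H_{d,k}$. Let the loss $\mathcal L$ take values in $[0,M]$ and be $L_r$-Lipschitz in its first argument.

**Corollary 1.** *Draw $m$ i.i.d. samples $(x_i,y_i)$ from a distribution with $\|x\|\le B$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathbb E\,\mathcal L(h(x),y)\le\frac1m\sum_{i=1}^m\mathcal L(h(x_i),y_i)+Cd_yL_r\Lambda^{11/2}\rho(k,m)\,B\prod_{l=1}^dR_l+3M\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*For $k=2$, the factor $\Lambda^{11/2}\rho(k,m)$ can be replaced by $\sqrt{\min(d,\Lambda)/m}$.*

*Proof.* Let $\mathcal G$ be the class of losses of the maps in $\mathcal H$. Theorem 3.3 of Mohri et al. (2018) gives the inequality with $2\mathcal R_S(\mathcal G)$ as the middle term. The vector contraction inequality of Maurer (2016) gives $\mathcal R_S(\mathcal G)\le\sqrt2L_rd_y\mathcal R_S(\mathcal H_{d,k})$. It remains to apply Theorem 5 or Theorem 6. ∎

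### 6.2. Comparison with Earlier Bounds

The table lists ERC bounds after division by $B\prod_lR_l$, with absolute constants omitted. The last three rows also omit powers of $\log m$.

| Activation | Bound | Source |
|---|---|---|
| ReLU | $\sqrt{d/m}$ | Golowich et al. (2018) |
| GroupSort, $k=2$ | $2^{d-1}/\sqrt m$ | Tan and Wu (2023) |
| GroupSort, $k=2$ | $\sqrt{\min(d,\Lambda)/m}$ | Theorem 6 |
| GroupSort, $k\le m^{1/3}$ | $k^{1/2}m^{-1/2}$ | Theorems 5 and 10 |
| GroupSort, $m^{1/3}\le k\le m$ | $k^{1/8}m^{-3/8}$ | Theorems 5 and 10 |
| GroupSort, $m\le k\le\infty$ | $m^{-1/4}$ | Theorems 5 and 10 |

Equivalently, the number of samples needed to bring the normalized ERC below $\varepsilon$ is

$$\min\{k\varepsilon^{-2},\ k^{1/3}\varepsilon^{-8/3},\ \varepsilon^{-4}\},$$

up to a factor $\varepsilon^{\pm o(1)}$, uniformly in $k$ and $d\ge2$.

Sorting thus lies strictly between two known cases. Wide ReLU networks of fixed depth need only $O(\varepsilon^{-2})$ samples, and Theorem 10 shows that this cannot extend to FullSort. On the other hand, Magen and Shamir (2023) showed that a general Lipschitz function of $Wx$ can require exponentially many samples in $\varepsilon^{-2}$. The Lipschitz property alone therefore could not give Theorem 5.

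**Remark 2.** The SpectralDense layers of Tan and Wu (2023) have $\|W_l\|_2=1$, so our bounds apply to them with $R_l=\sqrt{\min(m_l,n_l)}$, where $W_l$ is an $m_l\times n_l$ matrix. The product of these numbers can still be exponential in the depth, and parameter counting can then do better. Our optimality statement concerns the Frobenius-bounded class with unrestricted input dimension.

## 7. Conclusions

We determined the worst-case ERC of Frobenius-bounded GroupSort networks, up to subpolynomial factors, for all depths and group sizes. The upper bound combines the collapse of hidden features onto two rays with a multiscale cover of a sorted group. The lower bound shows that one sorted group can decode a Reed–Muller code from its threshold counts. Together, they show that the exponential depth factor in Eq. (1) is unnecessary, whereas a polynomial dependence on the group size is unavoidable. We have not optimized the power of $\log m$ in Theorem 5, and we do not know whether the loss in Theorem 10 can be made polylogarithmic in every regime.

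## Literature Cited

Anil, C., Lucas, J., Grosse, R., 2019. Sorting out Lipschitz function approximation. ICML.

Bartlett, P.L., Foster, D.J., Telgarsky, M., 2017. Spectrally-normalized margin bounds for neural networks. NeurIPS.

Briët, J., Dvir, Z., Gopi, S., 2017. Outlaw distributions and locally decodable codes. ITCS. arXiv:1609.06355.

Carl, B., Kyrezi, I., Pajor, A., 1999. Metric entropy of convex hulls in Banach spaces. Journal of the London Mathematical Society 60, 871–896.

Golowich, N., Rakhlin, A., Shamir, O., 2018. Size-independent sample complexity of neural networks. COLT. arXiv:1712.06541.

González-Sanz, A., Kunkel, L., Langer, S., 2026. Approximation and estimation with Lipschitz-constrained GroupSort2 networks. arXiv:2611.39763.

Goujon, A., 2026. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

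Magen, R., Shamir, O., 2023. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.

Maurer, A., 2016. A vector-contraction inequality for Rademacher complexities. ALT.

Mohri, M., Rostamizadeh, A., Talwalkar, A., 2018. Foundations of Machine Learning, 2nd ed. MIT Press.

Murari, D., Furuya, T., Schönlieb, C.-B., 2026. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

Neyshabur, B., Tomioka, R., Srebro, N., 2015. Norm-based capacity control in neural networks. COLT.

Sellke, M., 2023. On size-independent sample complexity of ReLU networks. arXiv:2306.01992.

Shamir, O., 2026. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.

Tan, W.G.Y., Wu, Z., 2023. Robust machine learning modeling for predictive control using Lipschitz-constrained neural networks. arXiv:2308.13721.

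Zhang, T., 2002. Covering number bounds of certain regularized linear function classes. Journal of Machine Learning Research 2, 527–550.
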